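# Equilibrium Selection by Oscillation: Simultaneous Best Responses in Games with Shared Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the simultaneous (Jacobi) proximal best-response method in smooth games whose only constraints are nonnegativity and shared capacities. The players observe the unused capacity, or slack, but no multiplier. We show that the oscillation of this method selects the variational equilibrium. Suppose that the game has a concave potential and that, at every equilibrium, each exhausted resource is wanted by at least three players. Then every run in which no slack sequence is absolutely summable eventually stays near the maximizers of the potential. The error vanishes with the step size $\eta$, and it is $O(\eta)$ under strong concavity. The conclusion holds almost surely if the slack is randomly overstated, however rarely and slightly. With at least three players and positive marginal payoffs, it also holds for almost every sequence of small steps from any start with positive slacks, although these runs do not converge. In that case, rounding tiny slacks upward yields a polynomial bound on the number of rounds. Without a potential, we prove a local version of the selection. Examples show that selection can fail with sequential updates, with any constant damping, and with two players.

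## I. Introduction

Distributed scheduling is often modeled as a game in which users divide a few resources of fixed capacity. In the RF-powered backscatter network of Wang, Hoang, Niyato, Wang and Kim [1], these resources are backscattering time and active transmission time. A gateway sets an interference price, and the secondary transmitters (STs) adjust their schedules by proximal best responses. The gateway chooses its price on the premise that these adjustments end at the socially optimal schedule.

This premise needs justification. Any division that leaves nothing unused, and at which all users want more, is a Generalized Nash Equilibrium (GNE). There is thus often a continuum of equilibria, contrary to [1, Theorem 3], and they can be arbitrarily inefficient [2]. The usual remedy is to consider only the Variational Equilibrium (VE), at which all players have the same multipliers [3]–[5]. A natural question is why players who see only the unused capacity should arrive there.

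In this paper, we show that under a concave potential and sufficient competition, simultaneous best responses lead them there because the method is unstable. When $K$ players all claim a small slack $s$, the next slack is $(1-K)s$. For $K\ge3$, this oscillation grows until some players no longer want all that is offered. Players with low marginal payoffs then take less than the others, but are asked to give back as much. The resource therefore drifts toward those who value it most.

### A. Related Work

*1) Best responses under shared constraints:* Facchinei and Kanzow [4] describe the Jacobi and Gauss–Seidel methods as natural heuristics with little convergence theory. For generalized potential games, [6] gives conditions under which cluster points of the regularized Gauss–Seidel method are GNEs, without selecting among them. Convergence of the Jacobi method is asserted in [1, Corollary 1], but the contraction argument there overlooks that each feasible set moves with the rivals' strategies. The instability itself resembles that of Cournot adjustment [7].

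*2) Reaching the variational equilibrium:* Existing methods add a coordinating device. Relaxation methods and their recent corrections [8] enforce the shared constraint jointly over all players. Primal–dual methods exchange multipliers [9]. Heal's planner collects marginal products and reallocates accordingly [10]. The closest result is that of Wirth et al. [11]. They use a one-bit capacity signal and designed back-off probabilities to steer time averages to the optimum, for one resource and separable strictly convex costs. Here the update rule is the classical best response, and the guarantee concerns the iterates.

Our use of rare errors follows the idea of stochastic stability [12]. The alignment of motion with payoffs is familiar from population games [13]. Our treatment of ties is in the spirit of Meshulam's analysis of projections in arbitrary order [14].

### B. Contributions and Paper Organization

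Our main result, Theorem 3, proves global selection of the VE for concave potential games with three-way competition, along every run that does not stall. Theorem 1 gives conditions under which stalling has probability zero. Theorem 2 is a local version that needs no potential. Theorem 4 bounds the number of rounds when marginal payoffs are positive and tiny slacks are rounded up. To our knowledge, these are the first selection results for the Jacobi method in which each player enforces the shared constraint separately.

Section II describes the model. Section III analyzes equilibrium selection. Section IV treats time complexity and the scheduling game. Section V gives examples, and Section VI concludes the paper.

## II. System Model

### A. Games with Shared Capacities

There are $K$ players and $m$ resources with capacities $C_j>0$. Let $n=Km$. Player $k$ chooses $x_k=(x_{k1},\dots,x_{km})$. The slacks and the feasible set are
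$$s_j(x)=C_j-\sum_k x_{kj},\qquad X=\{x\ge0:\ s_j(x)\ge0\text{ for all }j\}.$$
The payoff $\theta_k:\mathbb R^n\to\mathbb R$ is concave and differentiable in $x_k$. The marginal payoffs $G_{kj}=\partial\theta_k/\partial x_{kj}$ form an $L$-Lipschitz map $G$, where $L\ge1$. Let $\Gamma\ge1$ bound every $|G_{kj}|$ on the box $\Omega=\{x:0\le x_{kj}\le C_j+1\}$.

**Definition 1.** A point $x\in X$ is a *GNE* if no player gains by a unilateral change within $X$. It is a *VE* if $\langle G(x),x'-x\rangle\le0$ for all $x'\in X$.

Each player's feasible set is a box. Hence $x\in X$ is a GNE exactly when, for all $k$ and $j$,
$$x_{kj}>0\ \Rightarrow\ G_{kj}(x)\ge0,\qquad G_{kj}(x)>0\ \Rightarrow\ s_j(x)=0. \tag{1}$$
A GNE is a VE exactly when every holder of a resource has the largest marginal payoff for it.

Resource $j$ is *exhausted* at $x$ if $s_j(x)=0$. It is *contested* at $x$ if at least three players have $G_{kj}(x)>0$. We use the following conditions where stated.

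- **(P)** $G=\nabla\phi$ for a concave potential $\phi$.
- **(C)** At every GNE, each exhausted resource is contested.
- **(N)** $K\ge3$, and $G_{kj}\ge2\gamma>0$ on $X$ for all $k,j$.

Condition (N) implies (C). Under (P), the set of VEs is $X^*=\arg\max_X\phi$. If each $\theta_k$ depends only on $x_k$, then (P) holds with $\phi=\sum_k\theta_k$, and $X^*$ is the set of social optima.

### B. Simultaneous Proximal Best Responses

Fix $\eta\in(0,1]$, step sizes $\eta_t\in[\eta/2,\eta]$ and a start $x^0\in X$. Write $s^t_j=s_j(x^t)$. In round $t$, the gateway announces $r_j^t=s_j^t+\xi_j^t$, where $|\xi_j^t|\le\eta$. All players then simultaneously compute
$$x_k^{t+1}=\arg\max_z\Big\{\theta_k(z,x^t_{-k})-\frac{\|z-x_k^t\|^2}{2\eta_t}:\ 0\le z_j\le(x^t_{kj}+r^t_j)_+\text{ for all }j\Big\}. \tag{2}$$
A run is *exact* if all errors $\xi^t_j$ vanish. With a constant step, this is the regularized Jacobi method of [4] and [1, Algorithm 3]. The positive part means that a player requests nothing when its rivals already exceed the capacity.

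The iterates stay in $\Omega$. Put $g^t_{kj}=G_{kj}(x_k^{t+1},x^t_{-k})$. The optimality condition of (2) is
$$x^{t+1}_{kj}=(x^t_{kj}+e^t_{kj})_+,\qquad e^t_{kj}=\min\{\eta_tg^t_{kj},\,r_j^t\}. \tag{3}$$
We omit the index $j$ when one resource is under discussion.

## III. Analysis of Equilibrium Selection

### A. Separating the Drift from the Oscillation

Set $b=K\Gamma+2$, $B=(K+1)b\eta$ and $\rho=4nLB$. Throughout, $\eta$ is small enough that $B<\min_jC_j$. Let $X_B$ be the feasible set with capacities $C_j-B$, and let $\Pi$ be the Euclidean projection onto $X_B$. On each resource,
$$\Pi(z)_k=(z_k-c)_+,$$
where $c\ge0$ is the least number for which these entries sum to at most $C-B$. Define the *shadow path*
$$y(u)=\Pi\big(x^t+(u-t)e^t\big),\qquad t\le u\le t+1.$$
Since $\Pi(z_+)=\Pi(z)$, this path is well defined, Lipschitz and piecewise linear. Projecting below the range of the oscillation removes the moves that all players make in common.

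We add a dummy player $0$ with $y_{0j}=C_j-B-\sum_{k\ge1}y_{kj}$ and $g_{0j}=G_{0j}=0$. For $U\subseteq\{0,\dots,K\}$, write $y_j(U)=\sum_{k\in U}y_{kj}$. Norms, inner products and the word "player" refer only to $k\ge1$.

**Lemma 1.** *The following hold for every run, resource and round $t$.*

*(a) We have $s^t\ge-(b-1)\eta$ and $|e_k^t|\le b\eta$. If $r^t=s^t<0$, then $s^{t+1}\ge0$.*

*(b) For $u\in[t,t+1]$, we have $\|y(u)-x^t\|_\infty\le3B$ and $\|g^t-G(y(u))\|\le\rho$. Also $y(t)\le x^t$. If $r^t<0$ and $y_l(t)>0$ for a player $l$, then $x_l^t\ge|r^t|$.*

*(c) For almost every $u\in(t,t+1)$:*

- *If $U\subseteq\{0,\dots,K\}$ and $g_k^t>g^t_l$ for all $k\in U$ and $l\notin U$, then $\dot y(U)\ge0$.*
- *If $y_0(u)>0$, then $\dot y_k=\eta_tg^t_k$ for every player with $g_k^t>0$.*
- *Summed over all resources, $\langle g^t,\dot y\rangle\ge\|\dot y\|^2/\eta$.*

*Proof.* See Appendix A. ∎

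In particular, no capacity is ever exceeded by more than $b\eta$.

### B. Persistence of the Oscillation

An exact run can land on a GNE and stop there. The next definition excludes such stalling.

**Definition 2.** Round $t$ is *clean* for resource $j$ if either $r_j^t\ge s_j^t\ge0$ or $r_j^t=s_j^t<0$. A run is *live* if, for every $j$, the sums $\sum_{t\in I}|r_j^t|$ are unbounded as $I$ ranges over intervals of rounds that are clean for $j$.

Thus an exact run is live if and only if $\sum_t|s^t_j|=\infty$ for every $j$.

**Theorem 1.** *(a) Suppose that the step sizes are fixed in advance, and that the errors are i.i.d. with $\Pr(\xi=0)>0$ and $\Pr(\xi>0)>0$. Then the run is almost surely live.*

*(b) Assume (N), and let $\eta$ be sufficiently small. An exact run in which no slack is ever zero is live and does not converge. If all initial slacks are positive and the $\eta_t$ are independent and uniform on $[\eta/2,\eta]$, then almost surely no slack of the exact run is ever zero.*

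*Proof.* See Appendix B. ∎

### C. Selection of the Variational Equilibrium

The next lemma says that a live run cannot leave a contested resource with players who value it less than a rival does.

**Lemma 2.** *Fix a resource, a player $k$, a nonempty set $A$ of other players, and numbers $\omega,\gamma>0$. Suppose that for all large $t$:*

1. *$g_k^t\ge\omega+\max_{l\in A}g_l^t$;*
2. *$y_l(t)>0$ for some $l\in A$;*
3. *at least three players $i$ have $g_i^t\ge\gamma$.*

*Then the run is not live.*

*Proof.* See Appendix C. ∎

**Theorem 2 (Local selection).** *Let $\bar x$ be a GNE that is not a VE, and at which every exhausted resource is contested. There are $\delta,\eta_0>0$ such that, for $\eta\le\eta_0$, every live run has $\|x^t-\bar x\|>\delta$ infinitely often.*

*Proof.* Some resource has a holder $l$ and a player $k$ with $G_k(\bar x)>G_l(\bar x)\ge0$. By (1), this resource is exhausted, and hence contested. Suppose that a run eventually stays within $\delta$ of $\bar x$. If $\delta$ and $\eta$ are small, Lemma 1(b) gives all three hypotheses of Lemma 2 with $A=\{l\}$. ∎

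A global result faces two difficulties. Players with nearly equal marginal payoffs may be ranked incorrectly by $g^t$, so $\phi(y(u))$ can decrease. Moreover, one resource may be almost frozen for an arbitrarily long time while the others keep moving. We handle both with a Lyapunov function whose gradient turns near-ties into exact ties.

**Lemma 3.** *Assume (P). There are numbers $\bar\omega$ and $\bar\delta$, depending only on the game and $\eta$ and tending to zero with $\eta$, with the following property. For every run there are $p\in\mathbb R^n$ and $\omega\in(0,\bar\omega]$ such that, with $p_{0j}=0$:*

*(a) $\|g^t-p\|\le\omega$ for all large $t$. Any two entries $p_{kj},p_{lj}$ with $0\le k,l\le K$ are equal or differ by at least $3\omega$.*

*(b) The total $y_j(A)$ converges for every level set $A\subseteq\{0,\dots,K\}$ of $k\mapsto p_{kj}$.*

*(c) For every $y'\in X$,*
$$\limsup_{u\to\infty}\big[\phi(y')-\phi(y(u))-\langle p,y'-y(u)\rangle\big]\le\bar\delta.$$

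*If $\phi$ is strongly concave, then $\bar\delta=O(\eta^2)$.*

*Proof.* See Appendix D. ∎

**Theorem 3 (Global selection).** *Assume (P) and (C). For every $\varepsilon>0$ there is $\eta_0>0$ such that, for $\eta\le\eta_0$, every live run satisfies*
$$\limsup_{t\to\infty}\operatorname{dist}(x^t,X^*)\le\varepsilon.$$
*If $\phi$ is strongly concave, the left side is $O(\eta)$, with a constant that depends only on the game.*

*Proof.* See Appendix E. ∎

The accuracy does not depend on the size or frequency of the errors in Theorem 1(a). The errors only keep the oscillation from stopping.

*Remark.* Suppose that each $\theta_k$ depends only on $x_k$, and that player $k$ uses the step $w_k\eta_t$ with $w_k>0$. This amounts to replacing $\theta_k$ by $w_k\theta_k$. Under (C), live runs then select the maximizers of $\sum_kw_k\theta_k$, which are Rosen's normalized equilibria [3].

## IV. Time Complexity and Distributed Scheduling

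### A. Number of Rounds

Theorem 3 gives no time bound, and its constants deteriorate quickly with $n$. Under (N), both issues can be removed by rounding every slack in $[0,\sigma)$ up to $\sigma$. The dependence on $\sigma$ is only polylogarithmic.

**Theorem 4.** *Assume (P) and (N), and let $\eta_t=\eta$. Suppose that every round is clean for every resource, and that $r_j^t\ge\sigma$ whenever $s_j^t\ge0$, where $0<\sigma\le\eta$. Put $\Lambda=1+\log_2(\eta/\sigma)$. There is a constant $c_*$, polynomial in $K,m,L,\Gamma,1/\gamma,\max_jC_j$ and $1/\min_jC_j$, with the following property. If $0<\varepsilon\le1$ and $\eta\le\varepsilon^2/(c_*\Lambda)$, then*
$$\phi(x^t)\ge\max_X\phi-\varepsilon\qquad\text{for all }t\ge\frac{c_*\Lambda^2}{\eta\varepsilon^2}.$$

*Proof.* See Appendix F. ∎

### B. The Backscatter Scheduling Game

Fix the gateway's strategy in [1], and let $T$ be the slot length left after sensing. ST $k$ chooses a backscattering time $\tau_k^b$ and an active time $\tau^a_k$. It harvests energy for time $T-\tau_k^b$. Each of the two resources has capacity $T$, and the payoff has the form
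$$\theta_k=R_k\tau_k^b+\sum_{i=1}^2A_{ki}\,\tau_k^a\log\Big(a_{ki}+h_{ki}\frac{T-\tau_k^b}{\tau_k^a}\Big)-\pi\tau_k^a,$$
where $A_{ki},h_{ki}\ge0$ and $\pi$ is the expected interference charge per unit time.

This payoff is concave, but it is not smooth at $\tau_k^a=0$. Each ST also has a private energy constraint. We therefore make two restrictions:

- Each ST is guaranteed a time $\tau_0\in(0,T/K)$ of each resource.
- On the resulting feasible set, the energy constraints hold strictly and the logarithms have positive arguments. This is the case when the circuit power is low.

With $x_k=(\tau^b_k-\tau_0,\tau_k^a-\tau_0)$, the payoffs are smooth and concave near $X$. By Lemma 1, only these values matter for small $\eta$. They extend to concave functions with Lipschitz gradients on the whole space: take the lower envelope of the tangent planes, then an inf-convolution and a sup-convolution with the same small parameter (cf. [15]). Hence (P) holds, and Theorem 3 gives the following.

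**Corollary 1.** *Under these restrictions and (C), for every $\varepsilon>0$ and all sufficiently small $\eta$, every live run eventually stays within $\varepsilon$ of the socially optimal schedules.*

Under these conditions, the gateway is justified in anticipating a social optimum, even though the follower game may have a continuum of GNEs.

## V. Examples

All examples have one resource of capacity $1$, payoffs $\theta_k=v_kx_k$ with $v_k>0$, exact announcements and small $\eta$.

First take $v=(4,2,1)$ and $\eta_t=\eta$. While all holdings are large, the slack $2\eta$ starts the cycle
$$2\eta\to-3\eta\to6\eta\to-\eta\to2\eta.$$
Each period transfers $2\eta$ from player 3 to player 1. If $x_3=0$ and the slack is $4\eta$, the cycle is $4\eta\to-3\eta\to4\eta$. Each period now transfers $\eta$ from player 2 to player 1. Thus the third player drives the selection even when it holds almost nothing.

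Liveness cannot be dropped. Take $v=(3,2,1)$, $\eta_t=\eta$ and holdings near $1/3$. Any slack in $(2\eta,3\eta)$ is followed by $-3\eta$, $6\eta$ and $0$, and the run stops at an inefficient GNE.

The next result shows that selection also depends on simultaneous, undamped updates by at least three players.

**Proposition 1.** *The following hold for every sequence of step sizes.*

*(a) If the players update one at a time, each seeing the current slack, then $x^t\ge x^0$ for all $t$.*

*(b) If $K=2$ and $v=(4,2)$, then $x_1-x_2$ stays constant from an open set of starts with $x_1\approx x_2$.*

*(c) Suppose that each player moves only a fraction $\alpha\in(0,1)$ of the way to its response (2). For every $\alpha$, there is $v_3\in(0,2]$ such that the conclusion of (b) holds for $v=(4,2,v_3)$.*

In (b) and (c), the VE gives everything to player 1.

*Proof.* In (a), the slack stays nonnegative, and so does every increment. In (b), a slack $s\in(0,\eta)$ alternates with $-s$, and both players move equally.

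For (c) with $\alpha\le2/3$, take $v_3=2$, holdings near $1/3$ and $s\in(0,\eta)$. All players move equally, and each round multiplies the slack by $1-3\alpha\in[-1,1)$.

For $\alpha>2/3$, take $v_3=1-\alpha$ and put $q=2\alpha-1$. We claim that the conditions $0<s\le\eta$ and $x_3\le v_3\eta$ recur every two rounds. In the first round, player 3 takes $d=\alpha\min\{v_3\eta_t,s\}$. The slack becomes $-a$, where $a=qs+d\le\eta$. In the second round, player 3 returns $d'=\alpha\min\{x_3+d,a\}\le2v_3\eta$. The slack becomes $qa+d'\in(0,\eta]$.

If $x_3+d\ge a$, then $d'\ge(3\alpha-1)d\ge d$. Otherwise, the new holding is $(1-\alpha)(x_3+d)\le v_3\eta$. This proves the claim. Players 1 and 2 move equally throughout. ∎

## VI. Conclusion

We have shown that, in smooth concave potential games with contested capacities, live runs of the Jacobi method with small steps end up near the variational equilibria. Sequential updating and damping, the usual remedies for oscillation, can destroy this property. Our results do not cover general linear shared constraints or private constraints that link different resources. Global selection in monotone games without a potential remains open.

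## Appendix A: Proof of Lemma 1

(a) If $r^t\ge0$, then $s^t\ge-\eta$, and each holding grows by at most $\Gamma\eta$. Hence $s^{t+1}\ge-(b-1)\eta$. If $r^t<0$, then
$$\sum_kx_k^{t+1}\le\sum_k(x_k^t+r^t)_+\le\Big(\sum_kx_k^t+r^t\Big)_+=(C+\xi^t)_+.$$
Thus $s^{t+1}\ge-\eta$, and $s^{t+1}\ge0$ if $\xi^t=0$. It follows that $r^t\ge-b\eta$ and $|e^t_k|\le b\eta$ for all $t$.

(b) Put $z=x^t+(u-t)e^t$, so that $y=(z-c)_+$. By (a), $\sum_k(z_k)_+\le C+B$. If $c>0$, then $y$ has total $C-B>0$, and so $C-B\le\sum_k(z_k)_+-c$. Hence $c\le2B$ and $\|y(u)-x^t\|_\infty\le3B$.

Each point $(x_k^{t+1},x_{-k}^t)$ is then within $4B$ of $y(u)$ in every coordinate. This gives the bound $\rho$. Since $c\ge0$, we have $y(t)\le x^t$.

If $r^t<0$, then $\sum_kx_k^t>C-\eta$. At $u=t$, this forces $c\ge(B-\eta)/K\ge b\eta\ge|r^t|$. Finally, $y_l(t)>0$ implies $x_l^t>c$.

(c) Consider an open interval on which $y$ is linear. Let $S$ be the set of players with $y_k>0$ there. The other players do not move.

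Suppose first that $y_0=0$. Then $\dot y_k=e_k-|S|^{-1}\sum_{l\in S}e_l$ for $k\in S$. Since $e_k$ is a nondecreasing function of $g_k$, we get $\dot y(U)\ge0$. That function is also $\eta$-Lipschitz, so on this resource
$$\langle g,\dot y\rangle=\frac1{|S|}\sum_{\{k,l\}\subseteq S}(g_k-g_l)(e_k-e_l)\ge\frac1{\eta|S|}\sum_{\{k,l\}\subseteq S}(e_k-e_l)^2=\frac{\|\dot y\|^2}\eta.$$

Now suppose that $y_0>0$. Then $c=0$ and $s^t>B-Kb\eta=b\eta$, so $r^t>\Gamma\eta$. Thus $e=\eta_tg$ and $\dot y_k=\eta_tg_k$ on $S$. The set $S$ contains every player with $g_k>0$. This gives the last two assertions.

It remains to check the first assertion in this case. If $0\notin U$, all members of $U$ have $g_k>0$, so $\dot y(U)\ge0$. If $0\in U$, all players outside $U$ have $g_k<0$. Since the total over $\{0,\dots,K\}$ is constant, again $\dot y(U)\ge0$.

## Appendix B: Proof of Theorem 1

(a) Choose $\sigma,q>0$ with $\Pr(\xi\ge\sigma)\ge q$ and $\Pr(\xi=0)\ge q$. Fix a resource, and divide time into blocks of $N$ rounds. Call a block successful if, throughout it, $\xi^t\ge\sigma$ when $s^t\ge0$ and $\xi^t=0$ when $s^t<0$.

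Given the past, each block succeeds with probability at least $q^N$. Hence, almost surely, some block succeeds for every $N$. A successful block is clean. By Lemma 1(a), at least $(N-1)/2$ of its rounds have $r^t\ge\sigma$. So the run is live.

(b) Take $\eta$ small enough that $\rho\le\gamma$. Then every $g^t_k\ge\gamma$. Suppose that $s^t=-a<0$. Each player gives up $\min\{x_k^t,a\}$. Some player $l$ has $y_l(t)>0$, and so gives up $a$ by Lemma 1(b). Therefore
$$s^{t+1}=\sum_{k\ne l}\min\{x_k^t,a\}. \tag{4}$$

If no slack is ever zero, positive slacks occur infinitely often. If $0<s^t\le\gamma\eta/2$, every player takes $s^t$. Then $s^{t+1}=-(K-1)s^t$, and (4) gives $s^{t+2}\ge2s^t$. Hence $s^t>\gamma\eta/2$ infinitely often. In those rounds every holding grows by at least $\gamma\eta/2$. The run is live and does not converge.

For the last claim, suppose that no slack has been zero up to time $t$. If $s^t<0$, then $s^{t-1}>0$, so all holdings are positive. By (4), $s^{t+1}>0$.

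If $s^t>0$, all $e_k^t$ are positive. Then $s^{t+1}=0$ requires $e^t_k<s^t$ for all $k$, and hence
$$s^t=\eta_t\sum_kg_k^t. \tag{5}$$
Fix $x^t$, and let $\eta L\le1/2$. By (3), $x_k^{t+1}$ is a $2\sqrt m\,\Gamma$-Lipschitz function of $\eta_t$. The difference quotients of the right side of (5) in $\eta_t$ are therefore at least $K(\gamma-2\eta L\sqrt m\,\Gamma)$. This is positive for small $\eta$. So at most one value of $\eta_t$ satisfies (5), and that value has probability zero.

## Appendix C: Proof of Lemma 2

*1) Player $k$ eventually takes all that is offered.* Put $D_t=x_k^t-\max_{l\in A}x_l^t$. By hypothesis 2, $\max_Ax_l^{t+1}>0$ for large $t$. The positive part in (3) therefore does not affect this maximum, and
$$D_{t+1}-D_t\ge e_k^t-\max_{l\in A}e^t_l\ge0.$$
Whenever $r^t\ge\eta_tg_k^t$, the increment is at least $\eta\omega/2$. Since $D_t$ is bounded, $e_k^t=r^t$ for all large $t$.

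*2) Each oscillation then makes progress.* Put
$$Y=\sum_{i\ne k}x_i,\qquad\kappa=\frac\gamma{2K\Gamma}\le1,\qquad\Psi=\kappa x_k-Y.$$
Consider a late clean round $t$ with $s^t\ge0$, and write $r=r^t\ge s^t$. Player $k$ gains $r$, so
$$Y^{t+1}-Y^t=s^t-r-s^{t+1}\le-s^{t+1}.$$
If $s^{t+1}\ge0$, then $\Psi$ has increased by at least $\kappa r$.

Otherwise $s^{t+1}=-a$, where $0<a\le K\min\{r,\Gamma\eta\}$. Suppose that round $t+1$ is also clean. In that round, each player $i$ gives up at least $\min\{x_i^{t+1},a\}$, and player $k$ gives up at most $a$.

By hypothesis 2 and Lemma 1(b), some $l\in A$ gives up at least $a$. By hypothesis 3, some $i\notin\{k,l\}$ has $g_i^t\ge\gamma$. This player holds $x_i^{t+1}\ge\min\{\gamma\eta/2,r\}\ge\kappa a$, and so gives up at least $\kappa a$. Consequently,
$$Y^{t+2}-Y^t\le-\kappa a,\qquad x_k^{t+2}-x_k^t\ge r-a.$$
Again $\Psi$ has increased by at least $\kappa r$. Moreover, $s^{t+2}\ge0$.

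Apart from possibly its first and last rounds, any late clean interval splits into these cycles of one or two rounds. Each cycle adds at most $(K+1)r$ to $\sum|r^t|$ and at least $\kappa r$ to $\Psi$. Since $\Psi$ and $r^t$ are bounded, the sums in Definition 2 are bounded.

## Appendix D: Proof of Lemma 3

*1) Partial maxima.* Replace $\phi$ by $\phi-\frac12\operatorname{dist}(\cdot,X)^2$ and $L$ by $L+1$, keeping $\rho$. This changes neither $\phi$ nor $\nabla\phi$ on $X$, and it makes the superlevel sets compact.

An *exchange* is a vector $d=\mathbf 1_{kj}-\mathbf 1_{lj}$ with $0\le k,l\le K$. Here $\mathbf 1_{kj}$ is a coordinate vector for $k\ge1$, and $\mathbf 1_{0j}=0$. Let $\mathcal V$ be the finite family of subspaces spanned by exchanges, including $\{0\}$.

For each resource, a subspace $V\in\mathcal V$ partitions $\{0,\dots,K\}$ into classes: $k$ and $l$ are equivalent when their exchange lies in $V$. For a direction $v$, put $v_{0j}=-\sum_{k\ge1}v_{kj}$ and
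$$|v|_V=\sum_j\ \sum_{\text{classes }A}|v_j(A)|.$$
This is a norm on $\mathbb R^n/V$. If $V\subseteq Q$, then $|v|_Q\le|v|_V$.

Define the concave function $\phi_V(y)=\max_{v\in V}\phi(y+v)$. Let $w=y+v^*$ be a maximizer. The smooth function $\phi(\cdot+v^*)$ touches $\phi_V$ from below at $y$. Hence $\phi_V$ is continuously differentiable, with gradient $p^V(y)=\nabla\phi(w)\perp V$.

A concave function with $L$-Lipschitz gradient satisfies [16, Theorem 2.1.5]
$$\phi(y)\le\phi(w)+\langle\nabla\phi(w),y-w\rangle-\frac1{2L}\|\nabla\phi(y)-\nabla\phi(w)\|^2.$$
Here the inner product vanishes, so
$$\|p^V(y)-\nabla\phi(y)\|^2\le2L\big(\phi_V(y)-\phi(y)\big). \tag{6}$$

Next, let $y\in X$, let $d\notin V$ be an exchange, and put $W=V+\mathbb Rd$. We claim that
$$\phi_W(y)-\phi_V(y)\le h\big(|\langle p^V(y),d\rangle|\big). \tag{7}$$
Here $h(a)=Ma$ in general and $h(a)=Ma^2$ under strong concavity, where $M>0$ depends only on the game.

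To see this, let $w'$ maximize $\phi$ on $y+W$. Then $w'-w\in V+\zeta d$ for some $\zeta$ with $|\zeta|\operatorname{dist}(d,V)\le\|w'-w\|$. If $\mu\ge0$ is the modulus of concavity, then
$$\phi(w')-\phi(w)\le\zeta\langle p^V(y),d\rangle-\frac\mu2\|w'-w\|^2.$$
Both points lie in the compact set $\{\phi\ge\min_X\phi\}$, which gives the linear bound. If $\mu>0$, maximizing over $\|w'-w\|$ gives the quadratic bound.

*2) The Lyapunov function.* Set $\delta_0=0$ and
$$\omega_i=\rho+\sqrt{2L(\delta_i+\rho^2)},\qquad\delta_{i+1}=\delta_i+\rho^2+h(6\omega_i).$$
Put $\bar\omega=2\omega_n$ and $\bar\delta=\delta_n+\rho^2$. Both tend to zero with $\eta$. If $h$ is quadratic, then $\bar\delta=O(\eta^2)$. Define
$$\Phi(u)=\min_{V\in\mathcal V}\big[\phi_V(y(u))-\delta_{\dim V}\big]\le\phi(y(u)).$$
Call $V$ *active* at time $u$ if it attains this minimum, and *nearly active* if it comes within $\rho^2$ of it.

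Let $V$ be nearly active, with dimension $i$. Write $g=g^{\lfloor u\rfloor}$ and $p^V=p^V(y(u))$. At $y(u)$, we have $\phi_V-\phi\le\delta_i+\rho^2$. For $W$ as in (7), we also have $\phi_W-\phi_V\ge\delta_{i+1}-\delta_i-\rho^2$. By (6), (7) and Lemma 1(b),
$$\|g-p^V\|\le\omega_i,\qquad|\langle p^V,d\rangle|\ge6\omega_i\quad\text{for every exchange }d\notin V. \tag{8}$$
This has two consequences.

First, $|\langle g,d\rangle|\le2\omega_i$ for exchanges in $V$, and $|\langle g,d\rangle|\ge4\omega_i$ for all other exchanges. Since the $\omega_i$ increase, any $V$ and $Q$ that are nearly active at the same time satisfy
$$\dim V\le\dim Q\ \Rightarrow\ V\subseteq Q. \tag{9}$$

Second, $p^V$ is constant on each class, and $g$ ranks different classes in the same order as $p^V$. For each resource, list the classes $A_1,\dots,A_q$ by decreasing values $\lambda_1>\dots>\lambda_q$ of $p^V$. Put $U_a=A_1\cup\dots\cup A_a$. At almost every time, Lemma 1(c) gives $\dot y_j(U_a)\ge0$, and $\dot y_j(U_q)=0$. Summation by parts and (8) yield
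$$\langle p^V,\dot y\rangle=\sum_j\sum_{a<q}(\lambda_a-\lambda_{a+1})\,\dot y_j(U_a)\ge\frac\rho2|\dot y|_V.$$
The function $\Phi$ is Lipschitz. At almost every time, its derivative equals that of each active term. Hence
$$\dot\Phi\ge\frac\rho2|\dot y|_V\qquad\text{for every active }V. \tag{10}$$
In particular, $\Phi$ is nondecreasing and has a finite limit $\Phi_\infty$.

*3) The pattern of ties settles.* Among the subspaces active at arbitrarily late times, choose $Q$ of largest dimension. Let $M'$ be a Lipschitz constant of $\phi_Q$ on $X$ for $|\cdot|_Q$. Choose a time $u_0$ at which $Q$ is active, after which no subspace of larger dimension is active, and for which
$$\frac{2M'}\rho\big(\Phi_\infty-\Phi(u_0)\big)\le\frac{\rho^2}2.$$

As long as $Q$ remains nearly active after $u_0$, every active subspace lies in $Q$ by (9). Thus (10) gives $|\dot y|_Q\le2\dot\Phi/\rho$. During this time, $\phi_Q(y(u))$ grows by at most $\rho^2/2$, while $\Phi$ does not decrease. So $Q$ stays within $\rho^2/2$ of the minimum. By continuity, it remains nearly active forever.

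It follows that $\int_{u_0}^\infty|\dot y|_Q\,du<\infty$. Hence $y(u)$ converges modulo $Q$, all its class totals converge, and $p^Q(y(u))$ tends to a vector $p$. With $\omega=2\omega_{\dim Q}$, statement (a) follows from (8). The level sets of $p$ are the classes of $Q$, which gives (b). Finally, at $y=y(u)$,
$$\phi(y')\le\phi_Q(y')\le\phi_Q(y)+\langle p^Q(y),y'-y\rangle\le\phi(y)+\bar\delta+\langle p^Q(y),y'-y\rangle.$$
This gives (c).

## Appendix E: Proof of Theorem 3

Take a live run, and let $p$ and $\omega$ be as in Lemma 3. Put $\lambda_j=\max_{0\le k\le K}p_{kj}\ge0$.

*1) Unwanted holdings vanish.* If $p_{kj}<0$, then eventually $g^t_{kj}\le-2\omega$ and $e^t_{kj}\le-\eta\omega$. Hence $x^t_{kj}=y_{kj}(t)=0$ for all large $t$.

*2) Wanted resources fill up.* Suppose that $\lambda_j>0$. By Lemma 1(c), the total of the top level set is eventually nondecreasing. It grows at rate at least $\eta\omega$ whenever $y_{0j}>0$. Such times therefore have finite measure. Since $y$ is Lipschitz, $y_{0j}\to0$.

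*3) Three players compete for each wanted resource.* Put $\beta=\bar\omega+\rho+2B$. By the first two steps, for large $t$ the point $y=y(t)$ satisfies
$$y_{kj}>0\ \Rightarrow\ G_{kj}(y)\ge-\beta,\qquad G_{kj}(y)>\beta\ \Rightarrow\ s_j(y)\le\beta. \tag{11}$$

There are $\beta_0,\gamma>0$, depending only on the game, with the following property. If $\beta\le\beta_0$, $y\in X$ satisfies (11), and $s_j(y)\le\beta$, then three players have $G_{kj}(y)\ge2\gamma$. Otherwise, letting $\beta_0$ and $\gamma$ tend to zero would give a limit point that satisfies (1) and has an exhausted, uncontested resource. This contradicts (C).

Take $\eta$ small enough that $\beta\le\beta_0$ and $\rho\le\gamma$. Then hypothesis 3 of Lemma 2 holds for every resource with $\lambda_j>0$.

*4) Only the top level survives.* Suppose that a level set $A$ with value below $\lambda_j$ has a positive limiting total. By step 1, its value is nonnegative, so $\lambda_j>0$. By step 2, at every large $t$ some player in $A\setminus\{0\}$ has a positive shadow holding. Lemma 2 now applies to $A\setminus\{0\}$ and any player in the top level set. This contradicts liveness.

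Consequently, $\langle p,y(u)\rangle\to\sum_j\lambda_j(C_j-B)$. This limit is at least $\langle p,y'\rangle$ for every $y'\in X_B$. By Lemma 3(c),
$$\liminf_{u\to\infty}\phi(y(u))\ge\max_{X_B}\phi-\bar\delta. \tag{12}$$
The right side tends to $\max_X\phi$ as $\eta\to0$. Compactness of $X$ and the bound $\|x^t-y(t)\|_\infty\le3B$ prove the first claim.

*5) Strong concavity.* Let $\phi$ be $\mu$-strongly concave, with maximizers $x^*$ on $X$ and $y^*$ on $X_B$. By (12),
$$\limsup_{u\to\infty}\|y(u)-y^*\|^2\le2\bar\delta/\mu=O(\eta^2).$$
The points $x^*$ and $y^*$ are fixed by the projected gradient maps with step $1/L$ on $X$ and $X_B$, respectively. Both maps contract with factor $1-\mu/L$.

The projections of any vector onto $X$ and $X_B$ are ordered coordinatewise, and their totals differ by at most $B$ on each resource. They are thus at most $mB$ apart. Hence $\|x^*-y^*\|\le mBL/\mu=O(\eta)$, which completes the proof.

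## Appendix F: Proof of Theorem 4

The constants $c_1,c_2,c_3$ below are polynomial in the listed parameters. Each smallness requirement on $\eta$ follows from $\eta\le\varepsilon^2/(c_*\Lambda)$ for a sufficiently large polynomial $c_*$. In particular, $\rho\le\gamma$, so every player has $g_{kj}^t\ge\gamma$. Write $\phi^*=\max_X\phi$.

*1) A suboptimal point has a misallocated resource.* Suppose that $\phi^*-\phi(y)\ge\varepsilon/4$ at $y=y(t)$. Put $\lambda_j=\max_kG_{kj}(y)$. By concavity,
$$\frac\varepsilon4\le\sum_j\Big[\lambda_jB+\sum_{l=0}^K\big(\lambda_j-G_{lj}(y)\big)y_{lj}\Big].$$
Since $m\Gamma B\le\varepsilon/8$, there are $j$ and $l$ for which both $\lambda_j-G_{lj}(y)$ and $y_{lj}$ are at least $3\omega$, where $\omega=\varepsilon/c_1\le\gamma/2$. Fix this resource, and let player $k$ attain $\lambda_j$. Put
$$N_0=\lceil c_2\Lambda\rceil,\qquad c_3=12(K+1)b+2,\qquad N=N_0\lceil c_3/\omega\rceil.$$
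During the next $N$ rounds, each player's shadow holdings move by at most $Nb\eta+6B$. For large $c_*$, we therefore have $y_l>0$ and $g_k-g_l\ge2\omega$ throughout these rounds.

*2) The shadow path moves.* We claim that
$$\|y(t+N)-y(t)\|\ge\eta. \tag{13}$$
If $l=0$, then $y_k$ grows at rate at least $\gamma\eta$, and (13) follows.

Let $l\ge1$. In each round, $x_k-x_l$ increases by at least $e_k-e_l\ge0$. We show that any $N_0$ consecutive rounds include one with $e_k-e_l>\eta\omega$.

Suppose not. Then $e_k=r$ throughout those rounds. In a round with nonnegative slack, $r\ge\sigma$ and every $e_i\ge\min\{r,\gamma\eta\}$. The next slack is $-a$, where $a\ge\sum_{i\ne k}e_i$.

In the following round, player $l$ gives up $a$, and player $k$ gives up at least $\min\{r,a\}\ge e_l$. A third player gives up at least $\min\{r,\gamma\eta\}$. The announcement after these two rounds thus satisfies
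$$r'\ge e_l+\min\{r,\gamma\eta\}.$$
If $r\le\gamma\eta$, then $e_l=r$ and $r'\ge2r$. Otherwise $r'\ge r-\eta\omega+\gamma\eta\ge r+\gamma\eta/2$. For a suitable $c_2$, the announcement exceeds $\Gamma\eta$ within the $N_0$ rounds. This contradicts $e_k=r$.

Hence $x_k-x_l$ grows by at least $c_3\eta$ in $N$ rounds. So $y_k-y_l$ grows by at least $c_3\eta-12B=2\eta$, which proves (13).

*3) Movement raises the potential.* By Lemma 1, at almost every time,
$$\frac d{du}\phi(y(u))\ge\frac{\|\dot y\|^2}\eta-\rho\|\dot y\|\ge\frac{\|\dot y\|^2}{2\eta}-\frac{\eta\rho^2}2.$$
For large $c_*$, we have $N\rho\le1/2$. By (13) and the Cauchy–Schwarz inequality, a block of $N$ rounds that starts with a gap $\phi^*-\phi(y)\ge\varepsilon/4$ raises $\phi(y)$ by at least
$$\frac\eta{2N}-\frac{N\eta\rho^2}2\ge\frac\eta{4N}.$$
Within any block, $\phi(y)$ falls by at most $N\eta\rho^2/2\le\varepsilon/8$.

The initial gap is at most $n\Gamma\max_jC_j$. The gap therefore drops below $\varepsilon/4$ within $c_*\Lambda^2/(\eta\varepsilon^2)$ rounds, and it never exceeds $\varepsilon/2$ afterward. Finally, $|\phi(x^t)-\phi(y(t))|\le3n\Gamma B\le\varepsilon/2$.
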